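# Dual Coordinate Ascent in Arbitrary Order on Curved Domains: A Sharp Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem

$$\min\{\, f(x) \mid Ex\ge b \,\}, \tag{P}$$

in which $f$ is strictly convex, lower semicontinuous, cofinite, and continuous on its effective domain $S$. Tseng showed that the primal iterates of his dual block coordinate ascent method converge to the solution when the order of relaxation is essentially cyclic or Gauss-Southwell and $S$ is polyhedral near a feasible point. We single out certain points of $S$, called anchors. We prove that if one anchor is feasible, then the primal iterates converge to the solution in every order that relaxes each coordinate infinitely often. When $S$ is defined by finitely many convex analytic inequalities, all its points are anchors. Feasibility alone then suffices, although the dual costs may converge to a wrong value. For closed $S$, no larger set of points has this property. Through any other point there passes a linear system on which, for a quadratic cost, an inexact run with a single block converges to a nonoptimal point.

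**KEY WORDS:** block coordinate ascent, free steering, constraint qualification, faithfully convex function

## 1. Introduction

Let $f:\Re^m\to\Re\cup\{+\infty\}$, let $E$ be an $n\times m$ matrix with nonzero rows $E_i$, and let $b\in\Re^n$. Our subject is the program

$$\text{Minimize } f(x)\quad\text{subject to } Ex\ge b. \tag{P}$$

We put $S=\{x\mid f(x)<+\infty\}$, $X=\{x\mid Ex\ge b\}$ and $N=\{1,\dots,n\}$. A subscript $I\subseteq N$ selects rows or components. Inequalities and minima between vectors are componentwise, norms are Euclidean, and $f'(x;d)$ is the directional derivative. The following is in force throughout.

**Assumption A:** $f$ is strictly convex, lower semicontinuous and continuous relative to $S$, its conjugate is finite everywhere, and $S\cap X\ne\emptyset$.

Finiteness of the conjugate means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Thus the level sets of $f$ are compact and (P) has a unique solution $x^*$. Define

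$$L(x,p)=f(x)+\langle p,b-Ex\rangle,\qquad q(p)=\min_x L(x,p),$$

and let $\chi(p)$ be the unique minimizer. The dual functional $q$ is concave and continuously differentiable ([10], Theorem 26.3), and $q(p)\le f(x^*)$ for $p\ge0$. Moreover,

$$\nabla q(p)=b-E\chi(p),\qquad E^Tp\in\partial f(\chi(p)). \tag{1.1}$$

Tseng [1], extending work with Bertsekas [2], introduced a block coordinate relaxation algorithm for maximizing $q$ over $p\ge0$. It includes the methods of Hildreth and Bregman, matrix balancing, and many others. His main theorem ([1], Proposition 1) says that its iterates satisfy $\chi(p^r)\to x^*$ if the order of relaxation is essentially cyclic or Gauss-Southwell and the following holds.

**Assumption B:** $S$ is the intersection of two convex sets $S^1$ and $S^2$, the closure of $S^1$ is polyhedral, and some point lies in $S^1\cap\mathrm{ri}(S^2)\cap X$.

[The proof in [1] also uses that $S^1$ is closed near the feasible points, and we read this as part of Assumption B. We show in §6.2 that some such proviso is needed.]

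Say that $S$ is *polyhedral near* $y\in S$ if it agrees with a polyhedral set on a neighborhood of $y$. Under Assumption B, $S$ is polyhedral near a feasible point. In a remark ([1], §3, Extension 1), Tseng also considers a semicontinuity condition on directional derivatives between feasible points. This admits some curved domains, but only for the same two orders.

The closest later result is that of Kiwiel [3]. For a class of generalized Bregman functions, he allowed *free steering*, that is, any order in which each coordinate recurs infinitely often. Bauschke and Borwein [4] proved a related theorem for Bregman projections. Both rely on the Bregman distance from a limit point to the iterates tending to zero along the corresponding subsequence. At the boundary of $S$ this is a severe requirement. Pauwels [5] showed that a Legendre function that is continuous on a compact domain has this property for all convergent sequences only if the domain is a polytope. Another approach, taken by Auslender, Cominetti and Crouzeix [6], is to find conditions under which stationary dual sequences are maximizing. On a disk, however, the Bregman distances and the dual costs can both have the wrong limit (§6.1).

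We use neither approach. Our hypothesis rests on the following notion.

**Definition:** A point $y$ of a convex set $S$ is an *anchor* of $S$ if, for all $x,z\in S$ and $\theta\in(0,1)$, there is a neighborhood $U$ of $x$ such that

$$(1-\theta)\,\frac{x+y}{2}+\theta\,(v+z-x)\in S,\qquad\forall\, v\in S\cap U. \tag{1.2}$$

Thus a displacement that keeps $x$ in $S$ can also be applied to the points near $x$, provided that the result is drawn slightly toward the midpoint of $x$ and $y$. The definition is modelled on property (P) of Brown [7] and Wegmann [8], and it is close in spirit to Tseng's remark.

**Assumption B′:** $X$ contains an anchor of $S$.

Our contributions are as follows.

(i) Under Assumptions A and B′, the primal iterates converge to $x^*$ with free steering.

(ii) Assumption B implies Assumption B′. If $S$ is defined by finitely many faithfully convex inequalities, for instance convex analytic ones, then Assumption B′ is just feasibility.

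(iii) For closed $S$, the anchors form the largest subset of $S$ whose intersection with $X$ guarantees convergence for all costs and all runs of the algorithm. This remains so if only cyclic orders are considered.

We recall the algorithm in §2, prove (i) in §3, and prove (iii) in §4. In §5 we determine the anchors of several domains. Two examples follow in §6, and §7 discusses the limits of the results.

## 2. Block Coordinate Relaxation Algorithm

For $p\ge0$ define the *residual*

$$\rho(p)=\min\{p,\;E\chi(p)-b\}.$$

It vanishes exactly when $p$ maximizes $q$ over the nonnegative orthant.

The block coordinate relaxation (BCR) algorithm of [1] is specified by a scalar $\gamma\in(0,1]$, a collection $\mathcal C$ of nonempty sets with union $N$, and nonnegative continuous functions $\phi_I$, $\delta_I$ for $I\in\mathcal C$. Along any sequence of arguments with $\pi\ge0$, these must satisfy

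$$\phi_I(\zeta,\pi)\to0\iff\min\{\pi,\zeta-b_I\}\to0, \tag{2.1}$$

and $\delta_I(\zeta,\zeta')$ must vanish exactly when $\zeta=\zeta'$. Start from any $p^0\ge0$ and write $x^r=\chi(p^r)$.

**BCR Iteration.** Select a block $I=I^r\in\mathcal C$ and a vector $p^{r+1}\ge0$ such that

$$p_i^{r+1}=p_i^r,\quad\forall\, i\notin I, \tag{2.2a}$$

$$q(p^{r+1})-q(p^r)\ge\gamma\,[f(x^{r+1})-f(x^r)-f'(x^r;x^{r+1}-x^r)], \tag{2.2b}$$

$$\delta_I(E_Ix^{r+1},E_Ix^r)\ge\phi_I(E_Ix^{r+1},p_I^{r+1}). \tag{2.2c}$$

The standard choice of functions is

$$\phi_I(\zeta,\pi)=\|\min\{\pi,\zeta-b_I\}\|,\qquad\delta_I(\zeta,\zeta')=\|\zeta-\zeta'\|. \tag{2.3}$$

Exact maximization of $q$ over a block is a BCR iteration whenever the maximum is attained. This and several inexact implementations are treated in §5 of [1]. We take an infinite sequence satisfying (2.2) as given and call it a *run*.

We consider two conditions on the order of relaxation.

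**Assumption F (Free Steering):** Each $i\in N$ belongs to $I^r$ for infinitely many $r$.

**Assumption G (Gauss-Southwell):** For some constant $c\in(0,1]$ and all $r$,

$$\phi_{I^r}(E_{I^r}x^r,p^r_{I^r})\ge c\max_{I\in\mathcal C}\phi_I(E_Ix^r,p_I^r).$$

Every essentially cyclic order satisfies Assumption F.

## 3. Main Convergence Theorem

The multipliers may be unbounded, so we cannot pass to the limit in (1.1). A feasible anchor makes the subgradient inequality hold asymptotically nonetheless (Lemma 3). We combine this with an induction on the set of coordinates in use (Lemma 4). An induction of this kind was used by Amemiya and Ando [9] for random products of contractions. The first two lemmas are essentially in [1] and [2]. We prove them to show that they need only Assumption A.

**Lemma 1** For each scalar $c\le f(x^*)$, the set $\{\chi(p)\mid p\ge0,\ q(p)\ge c\}$ lies in a compact subset of $S$.

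**Proof:** Choose $\varepsilon>0$ such that $f\le f(x^*)+1$ at all points of $S$ within distance $\varepsilon$ of $x^*$. Let $x=\chi(p)$ belong to the set in question. Put $\lambda=1/\max\{1,\|x-x^*\|/\varepsilon\}$ and $z=x^*+\lambda(x-x^*)$. Since $L(\cdot,p)$ differs from $f$ by an affine function,

$$(1-\lambda)f(x^*)+\lambda f(x)-f(z)=(1-\lambda)L(x^*,p)+\lambda q(p)-L(z,p)\le f(x^*)-c.$$

Here we used $L(x^*,p)\le f(x^*)$ and $L(z,p)\ge q(p)\ge c$. As $f(z)\le f(x^*)+1$, we obtain

$$f(x)-f(x^*)\le(1+f(x^*)-c)\max\{1,\|x-x^*\|/\varepsilon\}.$$

Because $f$ grows superlinearly, this bounds $\|x\|$ and then $f(x)$. Hence $x$ lies in a fixed level set of $f$. Q.E.D.

**Lemma 2** In every run, $q(p^r)$ is nondecreasing, $\{x^r\}$ lies in a compact subset of $S$, and

$$x^{r+1}-x^r\to0,\qquad\|\rho_{I^r}(p^{r+1})\|\to0.$$

**Proof:** Convexity gives $f'(x;d)\le2[f(x+d/2)-f(x)]$. The bracket in (2.2b) is therefore at least

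$$f(x^r)+f(x^{r+1})-2f\big((x^r+x^{r+1})/2\big)\ge0.$$

So $q(p^r)$ is nondecreasing, and Lemma 1 applies. Since $q(p^r)\le f(x^*)$, the displayed quantity tends to zero. By continuity and strict convexity, every limit point $(x,\bar x)$ of $(x^r,x^{r+1})$ has $x=\bar x$. This proves the first limit. The left side of (2.2c) then tends to zero by uniform continuity, and (2.1) gives the second limit. Q.E.D.

**Lemma 3** Let Assumption B′ hold. Let $p^k\ge0$ be any sequence such that $q(p^k)$ is bounded below and $\chi(p^k)\to x$.

(a) For every $z\in S$,

$$\limsup_k\,\langle p^k,E(z-x)\rangle\le f(z)-f(x).$$

(b) If $\bar p^k$ is a second such sequence, with $\chi(\bar p^k)\to\bar x\ne x$, then

$$\liminf_k\,\langle\bar p^k-p^k,E(\bar x-x)\rangle>0.$$

**Proof:** (a) By Lemma 1, $x\in S$. Let $y\in X$ be an anchor, and put

$$v^k=\chi(p^k),\qquad A_k=\langle p^k,E(v^k-x)\rangle,\qquad B_k=\langle p^k,E(v^k-y)\rangle.$$

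Since $Ey\ge b$, we have $B_k\le\langle p^k,Ev^k-b\rangle=f(v^k)-q(p^k)$. Thus $B_k$ is bounded above.

Fix $z\in S$ and $\theta\in(0,1)$, and let

$$w=(1-\theta)(x+y)/2+\theta z,\qquad w^k=w+\theta(v^k-x).$$

By (1.2), $w^k\in S$ for large $k$, so $f(w^k)\to f(w)$. Also

$$w^k-v^k=\theta(z-x)-\tfrac{1-\theta}{2}\big[(v^k-x)+(v^k-y)\big].$$

The subgradient inequality at $v^k$ (cf. (1.1)) now yields

$$\theta\langle p^k,E(z-x)\rangle\le f(w^k)-f(v^k)+\tfrac{1-\theta}{2}(A_k+B_k). \tag{3.1}$$

First take $z=y$ and $\theta=1/2$. The left side of (3.1) is then $(A_k-B_k)/2$, so

$$A_k\le3B_k+4[f(w^k)-f(v^k)].$$

Hence $A_k+B_k\le2K$ for some constant $K$ and all $k$. Note that $A_k$ and $B_k$ do not depend on $z$ or $\theta$.

For general $z$ and $\theta$, (3.1) and convexity give

$$\theta\limsup_k\,\langle p^k,E(z-x)\rangle\le\tfrac{1-\theta}{2}[f(x)+f(y)]+\theta f(z)-f(x)+(1-\theta)K.$$

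Letting $\theta\uparrow1$ proves (a).

(b) Apply (a) to both sequences with $z=(x+\bar x)/2$ and add. The lower limit in (b) is at least $2[f(x)+f(\bar x)-2f(z)]$, which is positive by strict convexity. Q.E.D.

We will use two elementary facts about the residual. First, if $p^k\ge0$, $\chi(p^k)\to x$ and $\rho_i(p^k)\to0$, then

$$E_ix-b_i\ge0\qquad\text{and}\qquad p_i^k\,(E_ix-b_i)\to0. \tag{3.2}$$

Indeed, $E_i\chi(p^k)-b_i\ge\rho_i(p^k)$, and if $E_ix>b_i$ then $p_i^k=\rho_i(p^k)$ for large $k$.

Second, let $h$ be the last iteration before $r$ with $i\in I^h$. Then $p_i^r=p_i^{h+1}$, so

$$|\rho_i(p^r)|\le|\rho_i(p^{h+1})|+\|E_i\|\,\|x^r-x^{h+1}\|. \tag{3.3}$$

**Lemma 4** Under Assumption B′, $\{x^r\}$ converges in every run, whatever the order of relaxation.

**Proof:** For integers $\alpha\le\beta$, let $I[\alpha,\beta)$ be the union of the blocks $I^r$ with $\alpha\le r<\beta$. Call $J\subseteq N$ *quiet* if $x^{\beta_k}-x^{\alpha_k}\to0$ whenever $\beta_k\ge\alpha_k\to\infty$ and $I[\alpha_k,\beta_k)\subseteq J$ for all $k$. The sequence $\{x^r\}$ is Cauchy if $N$ is quiet. The empty set is quiet, so it suffices to show that $J$ is quiet if all its proper subsets are.

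As there are finitely many subsets, this hypothesis gives

$$\beta_k\ge\alpha_k\to\infty,\quad I[\alpha_k,\beta_k)\subsetneq J\ \ \forall k\quad\Longrightarrow\quad x^{\beta_k}-x^{\alpha_k}\to0. \tag{3.4}$$

Suppose that $J$ is not quiet. By Lemma 2 there are $\beta_k\ge\alpha_k\to\infty$ with

$$I[\alpha_k,\beta_k)\subseteq J,\qquad x^{\alpha_k}\to x,\qquad x^{\beta_k}\to\bar x\ne x.$$

By (3.4), $I[\alpha_k,\beta_k)=J$ for large $k$. Let $\tau_k\le\beta_k$ be the least integer with $I[\alpha_k,\tau_k)=J$. Then (3.4) gives $x^{\tau_k-1}\to x$, and Lemma 2 gives $x^{\tau_k}\to x$.

Fix $i\in J$, and let $h_k$ be the last iteration before $\tau_k$ whose block contains $i$. Then $h_k\ge\alpha_k$ and $I[h_k+1,\tau_k)\subseteq J\setminus\{i\}$. By (3.4), $x^{\tau_k}-x^{h_k+1}\to0$. Hence (3.3) and Lemma 2 show that $\rho_i(p^{\tau_k})\to0$. The same argument with $\beta_k$ in place of $\tau_k$ shows that $\rho_i(p^{\beta_k})\to0$.

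Put $s=Ex-b$ and $\bar s=E\bar x-b$. By (3.2), $s_J\ge0$ and $\bar s_J\ge0$. The vectors $p^{\tau_k}$ and $p^{\beta_k}$ agree outside $J$. Therefore

$$\langle p^{\beta_k}-p^{\tau_k},E(\bar x-x)\rangle=\sum_{i\in J}(p_i^{\beta_k}-p_i^{\tau_k})(\bar s_i-s_i)\le\sum_{i\in J}\big(p_i^{\beta_k}\bar s_i+p_i^{\tau_k}s_i\big).$$

The right side tends to zero by (3.2). This contradicts Lemma 3 (b). Q.E.D.

The last lemma connects Assumption B′ with Assumption B.

**Lemma 5** Suppose that $S$ is polyhedral near $y\in S$.

(a) For each $x\in S$ there is a point $\bar y$ on the segment $[y,x]$ such that, for every $\kappa>0$, we have $\bar y+\kappa(v-x)\in S$ for all $v\in S$ close enough to $x$.

(b) $y$ is an anchor of $S$. In particular, Assumption B implies Assumption B′.

**Proof:** (a) Take $\bar y=y+\lambda(x-y)$, with $\lambda\in(0,1)$ so small that $S$ is polyhedral near $\bar y$. Near the origin, $S-\bar y$ then agrees with a cone. Since $\bar y+\lambda(v-x)=(1-\lambda)y+\lambda v\in S$, this cone contains $v-x$ for $v\in S$ near $x$. The claim follows.

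(b) With $\varepsilon=(1-\theta)/2$, the point in (1.2) equals

$$\varepsilon\big[\bar y+(\theta/\varepsilon)(v-x)\big]+\varepsilon\,[x+y-\bar y]+\theta z.$$

By (a), this is a convex combination of points of $S$ when $v$ is near $x$. Q.E.D.

We can now prove the main result. Its substance is part (a). Parts (b) and (c) carry the remaining conclusions of Tseng's theorem over to the present setting.

**Proposition 1** Let Assumptions A and B′ hold. Then every run satisfying Assumption F or G has the following properties.

(a) $x^r\to x^*$ and $\rho(p^r)\to0$.

(b) If $S$ is polyhedral near some point of $S\cap X$, then $q(p^r)\to f(x^*)$.

(c) If $\mathrm{int}(X)\cap S\ne\emptyset$, then $\{p^r\}$ is bounded and its limit points maximize $q$ over $p\ge0$.

**Proof:** (a) By Lemmas 2 and 4, $x^r$ converges to some $x\in S$. Let $J$ be the set of coordinates that are relaxed infinitely often. By (3.3) and Lemma 2, $\rho_J(p^r)\to0$.

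Under Assumption F we have $J=N$. Under Assumption G, note that $I^r\subseteq J$ for large $r$. By (2.1), the left side of the inequality in Assumption G tends to zero. So does the right side, and we apply (2.1) again. In both cases $\rho(p^r)\to0$.

By (3.2), $x\in X$ and $\langle p^r,Ex-b\rangle\to0$. Since $Ex^*\ge b$,

$$\langle p^r,E(x^*-x)\rangle\ge-\langle p^r,Ex-b\rangle\to0.$$

Lemma 3 (a) with $z=x^*$ now gives $f(x)\le f(x^*)$. Hence $x=x^*$.

(b) Apply Lemma 5 (a) to the given feasible point, with $x=x^*$. The resulting point $\bar y$ is feasible. Put $A_r=\langle p^r,E(x^r-x^*)\rangle$. For fixed $\kappa>0$ and large $r$, the point $z^r=\bar y+\kappa(x^r-x^*)$ lies in $S$, and

$$q(p^0)\le L(z^r,p^r)\le f(z^r)-\kappa A_r.$$

Thus $\limsup A_r\le[f(\bar y)-q(p^0)]/\kappa$ for every $\kappa$, so $\limsup A_r\le0$. On the other hand,

$$q(p^r)=f(x^r)-\langle p^r,Ex^*-b\rangle-A_r.$$

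By (a) and (3.2), $\liminf q(p^r)\ge f(x^*)$. Since $q(p^r)\le f(x^*)$, part (b) follows.

(c) Take $z\in S$ with $Ez>b$. The inequality $q(p^0)\le f(z)-\langle p^r,Ez-b\rangle$ bounds $p^r$. By (a) and continuity, $\rho$ vanishes at each limit point. Q.E.D.

**Extensions:**

1. A summable error may be subtracted from the right side of (2.2b), and an error tending to zero from the right side of (2.2c). Then $q(p^r)$ is still bounded below and the two limits in Lemma 2 still hold. The proofs go through with $\inf_r q(p^r)$ in place of $q(p^0)$.

2. Assumption B′ enters the proof of part (a) only through Lemma 3 (a). That inequality also holds whenever the Bregman distance $f(x)-f(v^k)-\langle E^Tp^k,x-v^k\rangle$ tends to zero, because then $A_k\to0$. So, under Assumption A, the proof also covers costs with this classical property. With a feasible anchor, it is enough that $A_k$ stays bounded above.

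## 4. Necessity of the Qualification

We now show that, for closed $S$, no further point can be admitted in Assumption B′. The run constructed below has a single block, so its order is both cyclic and Gauss-Southwell.

**Proposition 2** Let $S$ be a closed convex set, and suppose that $y\in S$ is not an anchor. Then there exist $E$ and $b$ with $Ey=b$, and a point $w\in S\cap X$, with the following property. If $f$ equals $\frac12\|\cdot-w\|^2$ on $S$ and $+\infty$ elsewhere, then some run with $\mathcal C=\{N\}$, $\gamma=1/6$ and the functions (2.3) has primal iterates converging to a point other than $x^*=w$.

**Proof:** There are $x,z\in S$, $\theta\in(0,1)$ and a sequence $v^k\to x$ in $S$ such that

$$w+\theta(v^k-x)\notin S\ \ \forall k,\qquad\text{where } w=(1-\theta)(x+y)/2+\theta z. \tag{4.1}$$

Let $T\subseteq S$ be the convex hull of $\{x,y,z\}$, and let $X$ be its affine hull. Then $w\in\mathrm{ri}(T)$, and (4.1) shows that $X\ne\Re^m$. Describe $X$ by a system $E\xi\ge b$ consisting of pairs of opposite inequalities. The function $f$ satisfies Assumption A, and $q(0)=f(w)=0$. By strong convexity,

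$$L(\xi,p)\ge q(p)+\tfrac12\|\xi-\chi(p)\|^2,\qquad\forall\,\xi,p. \tag{4.2}$$

*Step 1: Small perturbations with a large effect.* Let

$$V(u)=\inf\{f(\xi)\mid E\xi\ge b+u\}.$$

This function is nonnegative, convex and lower semicontinuous, and it vanishes for $u\le0$. Fix $\omega\in(\theta,1)$. We claim that

$$\liminf_k V\big(\omega E(v^k-x)\big)>0.$$

Otherwise, along a subsequence, there are $y^k\in S$ with $y^k\to w$ and $E(y^k-w)\ge\omega E(v^k-x)$. As the rows are paired, equality holds. Thus

$$y^k=w+\omega(v^k-x)+e^k,\qquad Ee^k=0,\quad e^k\to0.$$

Let $\lambda=\theta/\omega$. For large $k$, the point $w-\lambda e^k/(1-\lambda)$ lies in $T$. Its convex combination with $y^k$, with weights $1-\lambda$ and $\lambda$, is $w+\theta(v^k-x)$. This contradicts (4.1) and proves the claim.

Discard finitely many $k$. By lower semicontinuity, we can choose $\eta>0$ and positive $\varepsilon_k\to0$ such that the vectors $u^k=E(v^k-x)-\varepsilon_k(1,\dots,1)^T$ satisfy

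$$u^k\to0,\qquad V(\omega u^k)>\eta. \tag{4.3}$$

Let $M>0$ be an upper bound for all $f(v^k)$. From $q(p)\le L(v^k,p)$ we get

$$q(p)\le M-\langle p,u^k\rangle-\varepsilon_k\sum_i p_i,\qquad\forall\,p\ge0. \tag{4.4}$$

*Step 2: Nearly stationary multipliers with a prescribed dual cost.* Put $\bar c=-\omega M/(1-\omega)$. For $c\le\bar c$, let $p=p^k(c)$ solve

$$\max\{\langle p,u^k\rangle\mid p\ge0,\ q(p)\ge c\},$$

and let $\xi=\xi^k(c)=\chi(p)$. A solution exists: the vector $0$ is feasible, and by (4.4) the feasible vectors with nonnegative objective form a compact set.

Since $q(0)>c$, the constraint $q(p)\ge c$ has a Kuhn-Tucker multiplier $\mu\ge0$ ([10], Theorem 28.2). If $\mu=0$, then $u^k\le0$, contrary to (4.3). With $\sigma=1/\mu$, the optimality conditions give

$$q(p)=c,\qquad E\xi-b\ge\sigma u^k,\qquad\sigma\langle p,u^k\rangle=\langle p,E\xi-b\rangle=f(\xi)-c. \tag{4.5}$$

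By (4.4), $\langle p,u^k\rangle\le M-c$. Hence $\sigma\ge-c/(M-c)\ge\omega$. Now use (4.2) at the point $w$, then (4.5), and then (4.3) together with the convexity of $V$:

$$-c\ge f(\xi)\ge V(\sigma u^k)\ge(\sigma/\omega)\,\eta\ge\eta. \tag{4.6}$$

So, for fixed $c$, both $\xi$ and $\sigma$ are bounded in $k$. From (4.5), $f(\xi)-c>0$ and the pairing of the rows, we conclude that

$$0\ne E\xi^k(c)-b\to0\qquad\text{as }k\to\infty. \tag{4.7}$$

Next fix $k$, let $c<c'\le\bar c$, and mark the quantities belonging to $c'$ with primes. The feasible set for $c$ is the larger one, so $\langle p,u^k\rangle\ge\langle p',u^k\rangle$. By (4.2) and (4.5),

$$c+\tfrac12\|\xi'-\xi\|^2\le L(\xi',p)\le f(\xi')-\sigma'\langle p,u^k\rangle\le f(\xi')-\sigma'\langle p',u^k\rangle=c'. \tag{4.8}$$

*Step 3: The run.* Let $c_r=\bar c-4^{-r}$. Passing to a diagonal subsequence, we may assume that $\xi^k(c_r)$ converges to some $\bar\xi^r$ for each $r$. By (4.8), $\|\bar\xi^{r+1}-\bar\xi^r\|\le\frac32\,2^{-r}$.

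By (4.7), we can choose $k_0,k_1,\dots$ successively so that $p^r=p^{k_r}(c_r)$ and $x^r=\chi(p^r)$ satisfy

$$\|x^r-\bar\xi^r\|\le2^{-r},\qquad\|Ex^{r+1}-b\|\le\tfrac12\|Ex^r-b\|.$$

Then $\|x^{r+1}-x^r\|\le3\cdot2^{-r}$. The bracket in (2.2b) equals $\frac12\|x^{r+1}-x^r\|^2\le\frac92\,4^{-r}$, while $q(p^{r+1})-q(p^r)=\frac34\,4^{-r}$. So (2.2b) holds with $\gamma=1/6$. Furthermore,

$$\|\rho(p^{r+1})\|\le\|Ex^{r+1}-b\|\le\|Ex^{r+1}-Ex^r\|,$$

which is (2.2c). Condition (2.2a) is vacuous. Finally, $\{x^r\}$ is Cauchy, and by (4.6) its limit has cost at least $\eta>f(w)$. Q.E.D.

Propositions 1 and 2 combine to give the following characterization.

**Corollary 2** For a closed convex set $S$ and a point $y\in S$, the following are equivalent.

(a) $y$ is an anchor of $S$.

(b) For every problem (P) satisfying Assumption A, with effective domain $S$ and $y\in X$, every run with free steering has $x^r\to x^*$.

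(c) The same holds for every run with a cyclic order.

## 5. Domains and Their Anchors

By Lemma 5, every point of $\mathrm{ri}(S)$ is an anchor. It is also immediate from (1.2) that a common anchor of finitely many convex sets is an anchor of their intersection. We now look at curved boundaries.

### 5.1 Faithfully Convex Inequalities

Following Rockafellar [11], call a convex function $h:\Re^m\to\Re$ *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment. Strictly convex functions have this property. So do convex real analytic functions, including all convex polynomials.

**Proposition 3** Let $S=\{x\in S^0\mid h_j(x)\le0,\ j=1,\dots,l\}$, where $S^0$ is convex and each $h_j$ is faithfully convex. Then every anchor of $S^0$ that lies in $S$ is an anchor of $S$.

**Proof:** By the remark on intersections, it suffices to show that every point $y$ of $H=\{x\mid h(x)\le0\}$ is an anchor of $H$ when $h$ is faithfully convex. Fix $x,z\in H$ and $\theta\in(0,1)$, and put $w=(1-\theta)(x+y)/2+\theta z$. The point in (1.2) is $w+\theta(v-x)$. If $h(w)<0$, it lies in $H$ for $v$ near $x$, by continuity.

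If $h(w)=0$, then $h$ attains its maximum over the convex hull of $\{x,y,z\}$ at a relative interior point, so it vanishes on this hull. By faithful convexity, $h(x+\lambda(z-x))=0$ for all real $\lambda$. A finite convex function that is constant on a line is constant on every parallel line ([10], Corollary 8.6.1). Hence $v+z-x\in H$ for all $v\in H$, and (1.2) follows by convexity. Q.E.D.

**Corollary 3** Let Assumption A hold, and let $S$ be defined by finitely many faithfully convex inequalities. Then $x^r\to x^*$ in every run satisfying Assumption F or G.

**Proof:** Take $S^0=\Re^m$ in Proposition 3 and apply Proposition 1. Q.E.D.

As an illustration, take a flow problem with at least two commodities and a positive bound on the Euclidean norm of the flow vector of each arc, so that $S$ is a product of balls. If the demands force some arc to be saturated, then $S$ is not polyhedral near any feasible point, and Assumption B fails. Corollary 3 still applies.

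### 5.2 Positive Semidefinite Matrices

Not all curved domains behave in this way.

**Proposition 4** The anchors of the cone of symmetric positive semidefinite matrices of order at least two are exactly the positive definite matrices.

**Proof:** Positive definite matrices are interior points. Let $y$ be a singular matrix in the cone. Put $x=y$ if $y\ne0$, and otherwise let $x$ be any matrix of rank one in the cone. Take $z=0$ and $\theta>1/2$. Small rotations of $x$ give matrices $v$ in the cone, arbitrarily near $x$, for which some vector $d$ has $vd=0$ and $xd\ne0$. At $d$, the quadratic form of the matrix in (1.2) is at most $(1-2\theta)\,d^Txd<0$. Q.E.D.

## 6. Two Examples

### 6.1 The Dual Costs Need Not Converge to the Optimal Cost

Let $S$ be the closed disk of radius 1 about $(0,1)$, and let $f=\frac12\|\cdot\|^2$ on $S$. Impose $x_1\ge0$ and $-x_2\ge0$. Then $x^*=0$, and Corollary 3 applies. For $a=2^{-r}$, put

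$$R=\frac{1+a}{1-\cos a}\ge4,\qquad p^r=(R\sin a,\;R\cos a-1)\ge0.$$

Projecting $E^Tp^r$ onto the disk gives

$$x^r=(\sin a,\;1-\cos a),\qquad q(p^r)=-R(1-\cos a)=-1-2^{-r}.$$

We have $\|\rho(p^{r+1})\|\le\|x^{r+1}\|=\|x^{r+1}-x^r\|\le a/2$. Hence this is a run with one block, $\gamma=1$ and the functions (2.3).

Here $x^r\to x^*$, but $q(p^r)\to-1<f(x^*)$. The Bregman distance from $x^*$ to $x^r$, taken with the subgradient $E^Tp^r$, equals $-q(p^r)$ and tends to 1. So Proposition 1 (a) cannot be obtained by showing that this distance or the duality gap tends to zero.

### 6.2 Exact Line Searches Do Not Remove the Need for a Qualification

The run in Proposition 2 is inexact. We now give a feasible problem on which exact single coordinate ascent converges to a wrong point, in an order that is both cyclic and Gauss-Southwell.

Let $e_j$ be the coordinate vectors of $\Re^3$, with indices read modulo 3. For $r\ge2$, put

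$$P^r=r^2e_r+(r+1)^2e_{r+1}+(r+2)^2e_{r+2},\qquad w^r=\frac{e_{r+1}}{r+1}-\frac{e_r}{r},\qquad z_r=9-\frac1r,$$

$$p^r=13P^r,\qquad x^r=(w^r,z_r),\qquad\nu^r=(p^r,0)-x^r.$$

Define the closed convex set

$$S=\{x\in\Re^4\mid x_4\ge8,\ \ \langle\nu^r,x-x^r\rangle\le0\ \ \forall\, r\ge2\}.$$

Let $f=\frac12\|\cdot\|^2$ on $S$, and impose $x_1,x_2,x_3\ge0$. Since $\langle P^r,w^r\rangle=1$,

$$\langle\nu^r,(0,0,0,8)-x^r\rangle=-13+\|w^r\|^2+z_r(z_r-8)<0.$$

Therefore $(0,0,0,8)\in S$, and this point is $x^*$.

We next check that each $x^j$ lies in $S$. For $j\ne r$,

$$\langle\nu^r,x^j-x^r\rangle=-13\big(1-\langle P^r,w^j\rangle\big)+\langle w^r,w^r-w^j\rangle+z_r\Big(\frac1j-\frac1r\Big). \tag{6.1}$$

The middle term is less than $(2/r)(1/r+1/j)$. If $k\in\{r,r+1,r+2\}$ is congruent to $j$ modulo 3, then

$$1-\langle P^r,w^j\rangle\ge1-\frac{(k+1)^2}{j+1}+\frac{k^2}{j}=\frac{(k-j)^2}{j(j+1)}.$$

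For $j>r$, the right side of (6.1) is thus less than $4/r^2-8/(r(r+1))\le0$. For $j<r$, it is less than $(-13+4+9)(r-j)/(rj)=0$.

So $x^r\in S$, and $\nu^r$ is normal to $S$ at $x^r$. This means that $\chi(p^r)=x^r$ and $\nabla q(p^r)=-w^r$. The vector $p^{r+1}-p^r$ is a multiple of $e_r$, and $\langle w^{r+1},e_r\rangle=0$. Thus $p^{r+1}$ results from an exact line search along $e_r$. This is also the coordinate in which $\rho(p^r)=w^r$ is largest in magnitude. Nevertheless,

$$x^r\to(0,0,0,9)\ne x^*.$$

**Note:** Append a fifth variable fixed at zero, so that the domain lies in a hyperplane $S^2$. Let $S^1$ be the union of the domain with an open halfspace bounded by $S^2$. Then $S^1$ is convex, its closure is polyhedral, and $S^1\cap S^2$ is the domain. Assumption B would hold for this problem if the proviso of §1 were omitted, so that proviso cannot simply be dropped.

## 7. Conclusion and Extensions

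Under Assumption A, one feasible anchor makes the primal iterates of the BCR algorithm converge to $x^*$ with free steering. For closed domains, Corollary 2 shows that this is the weakest condition of the form "$X$ meets a given subset of $S$". It also shows that restricting the order to be cyclic allows no weaker condition of this form.

The sharpness has two limits. First, it concerns all linear systems through a point. For a particular system and a restricted order, convergence can hold although no anchor is feasible, as in Extension 1 of [1], §3. Second, it concerns the whole class of BCR iterations. The example of §6.2 shows that exact line searches also need some qualification, but we have not determined the weakest one for them. Our proof is by compactness and gives no rate of convergence.
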